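\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{tikz}
\newtheorem{proposition}{Proposition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\begin{center}
{\Large\sc Equivalent Weights in Committee Games:\\[4pt] A Short Proof}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Abstract}\end{center}
{\small
Kurz, Mayer, and Napel proved four results on how equivalence classes of voting weights depend on the number $m$ of alternatives, one each for antiplurality, Borda, Copeland, and plurality rule with lexicographic tie breaking. We give a short proof of all four by identifying the information about the weights that each rule uses. The Borda result is strengthened on the way: two non-zero weight vectors select the same winners if and only if they give the same sign to every linear form with coefficients in $\{\pm1,\ldots,\pm(m-1)\}$. The 51 Borda committees with three players and three alternatives, first found by computer, can then be counted by hand.

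\medskip\noindent
\textbf{Keywords:} weighted voting $\cdot$ committee games $\cdot$ scoring rules $\cdot$ Copeland rule $\cdot$ hyperplane arrangements
}

\section{Introduction}

Suppose that three founders of a firm hold 7, 5, and 4 votes, and the second is offered one more. Is the offer worth anything? If the founders choose by plurality, antiplurality, or Copeland rule, the extra vote never changes a decision, however many candidates there are. Under Borda rule it changes some decision as soon as there are three candidates.

Kurz, Mayer, and Napel (2020), henceforth KMN, introduced \emph{weighted committee games} to study such questions. They group the weight vectors of $n$ players into classes that induce the same choices from $m$ alternatives, up to relabeling. Their main analytical result consists of four statements about the role of $m$ (their Propositions 3--6). Copeland classes do not depend on $m$, and plurality classes do not once $m\ge n$. Non-zero weights form just $n$ antiplurality classes when $m>n$. And there are at least $m-1$ Borda classes when $n\ge2$ and $m\ge3$.

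This note proves the four statements in full. The original proofs, which are the only ones we know, argue separately for each rule. Those for Copeland and plurality rule move a distinguishing profile back and forth between sets of alternatives of different size, and the former needs a case distinction for ties. We dispose of tie breaking and of the names of alternatives once, for all rules. We then keep $m$ fixed and ask what the sets of tied winners reveal about the weights. The answer takes a few lines for each rule, and the dependence on $m$ can be read off from it. One family of profiles serves both Copeland and Borda rule. For the latter it yields a description of \emph{all} classes in place of a lower bound on their number.

Several ingredients are due to others. KMN point out that ties can be detected by exchanging alternatives (their Section~2.1; see also Kurz 2026, Lemma~4.1). The observations that plurality looks at no more than $n$ favorites, that some alternative is nobody's last choice if $m>n$, and that a Copeland contest can be confined to two alternatives all appear in their proofs. Neutralizing alternatives by listing them in opposite orders is a classical device (McGarvey 1953). So is the link between binary weighted voting and hyperplanes with coefficients $\pm1$ (see Winder 1966 and Hausmann 2015).

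The closest work on Borda classes concerns $m=3$. Mayer and Napel (2021) count committees by integer linear programming for a grid of scoring rules. Kurz (2026) treats all scoring vectors $(1,s,0)$, $0\le s\le 1$, for three players. He uses that a committee is constant on each face of the arrangement of score differences, and enumerates the faces by computer. In general, distinct faces can give the same committee. We show that for Borda rule the signs of all score differences can be recovered from the committee, for every $n$ and $m$. We have not found this converse in the literature. None of our proofs depends on a cited result.

\section{Notation and definitions}

\subsection{Preliminaries}

The players are $N=\{1,\ldots,n\}$ with $n\ge1$, and the alternatives are $A=\{a_1,\ldots,a_m\}$ with $m\ge2$. A \emph{profile} $\bP$ lists one strict ranking of $A$ for each player. For a permutation $\sigma$ of $A$, profile $\sigma\bP$ arises by replacing every $a$ with $\sigma(a)$ in all rankings.

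Given weights $\bw\in\mathbb{N}_0^n$, coalition $S\subseteq N$ has weight $w(S)=\sum_{i\in S}w_i$. The \emph{support} of $\bw$ is the set of players with positive weight. A \emph{rearrangement} of $\bw$ is obtained by permuting its entries.

\subsection{Weighted committee games}

Each of the four rules $r$ assigns scores as in Table~\ref{tab:rules}. There, $a$ \emph{beats} $a'$ if the players who prefer $a$ to $a'$ have strictly more weight than the others.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Rule & Score of alternative $a$\\
\hline
Antiplurality & minus the weight of the players who rank $a$ last\\
Borda & $\sum_{i} w_i\cdot(\text{number of alternatives that $i$ ranks below $a$})$\\
Copeland & the number of alternatives that $a$ beats\\
Plurality & the weight of the players who rank $a$ first\\
\hline
\end{tabular}
\caption{Weighted scores}\label{tab:rules}
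\end{table}

Let $M_\bw(\bP)$ be the set of alternatives with maximal score; $r$ and $m$ will be clear from the context. The \emph{weighted committee} $r|\bw$ maps $\bP$ to the member of $M_\bw(\bP)$ with the smallest index. Scores ignore the names of alternatives, so
\begin{equation}\label{eq:neutral}
M_\bw(\sigma\bP)=\sigma M_\bw(\bP)\quad\text{for every permutation $\sigma$ of $A$.}
\end{equation}

\section{Equivalence classes of weighted committee games}

\subsection{Equivalence of committee games}

Following KMN, we call weights \emph{equivalent}, $(r,\bw)\sim_m(r,\bw')$, if their committees coincide after relabeling players and alternatives. That is, there are a rearrangement $\bv$ of $\bw'$ and a permutation $\tau$ of $A$ with
\begin{equation}\label{eq:iso}
\tau\big(r|\bw(\bP)\big)=r|\bv(\tau\bP)\quad\text{for all }\bP.
\end{equation}
Both $\tau$ and the tie breaking can be dropped from this definition. Proofs for this section are collected in Appendix~A.

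\begin{proposition}\label{prop:ties}
For each of the four rules, $r|\bw=r|\bv$ if and only if $M_\bw=M_\bv$. Moreover, $(r,\bw)\sim_m(r,\bw')$ if and only if $M_\bw=M_\bv$ for some rearrangement $\bv$ of $\bw'$.
\end{proposition}

An alternative that everybody ranks last has maximal score only if $\bw=\mathbf 0$. So the zero vector is in a class by itself for every rule and every $m$, and it suffices to compare non-zero weights.

\subsection{Illustration}

Let the founders choose from five candidates by Borda rule. The linear form $3w_1-3w_2-w_3$ equals $2$ at $(7,5,4)$ and $-1$ at $(7,6,4)$. Table~\ref{tab:example} turns this change of sign into a change of winner.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|ccccc|}
\hline
Player & \multicolumn{5}{c|}{Ranking, best first}\\
\hline
1 & $a$ & $c_1$ & $c_2$ & $b$ & $c_3$\\
2 & $b$ & $c_3$ & $c_2$ & $a$ & $c_1$\\
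3 & $b$ & $a$ & $c_3$ & $c_2$ & $c_1$\\
\hline
\end{tabular}
\quad$\Rightarrow$\quad
\begin{tabular}{c|ccccc}
Weights & $a$ & $b$ & $c_1$ & $c_2$ & $c_3$\\
\hline
$(7,5,4)$ & \textbf{45} & 43 & 21 & 28 & 23\\
$(7,6,4)$ & 46 & \textbf{47} & 21 & 30 & 26
\end{tabular}
\caption{Borda scores at a profile that tests the sign of $3w_1-3w_2-w_3$}\label{tab:example}
\end{table}

The coefficients $3,-3,-1$ say how many positions each player puts $a$ above $b$, so the form equals $a$'s lead over $b$. The only danger is that a third candidate overtakes both. It is averted by letting the supporters of $a$ and those of $b$ list the $c_k$ in opposite orders. This recipe works for all weights and all feasible coefficients.

\subsection{Relation between equivalence classes}

Let $D_k=\{\pm1,\ldots,\pm k\}^n$. We say that $\bw$ and $\bv$ \emph{agree on} $D_k$ if the inner products $\bd\cdot\bw$ and $\bd\cdot\bv$ have the same sign ($+$, $0$, or $-$) for every $\bd\in D_k$.

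\begin{proposition}\label{prop:criteria}
Let $\bw,\bv\in\mathbb{N}_0^n$ be non-zero. Then $M_\bw=M_\bv$ holds
\begin{itemize}
\item[(A)] for antiplurality rule with $m\ge n+1$, if and only if $\bw$ and $\bv$ have the same support;
\item[(B)] for Borda rule, if and only if $\bw$ and $\bv$ agree on $D_{m-1}$;
\item[(C)] for Copeland rule, if and only if $\bw$ and $\bv$ agree on $D_1$;
\item[(P)] for plurality rule, if and only if every partition of $N$ into at most $m$ blocks has the same heaviest blocks under $\bw$ and $\bv$.
\end{itemize}
\end{proposition}

KMN's Propositions 3, 4, 5, and 6 follow. In this order, they read:

\begin{proposition}[Kurz, Mayer, and Napel]\label{prop:main}\mbox{}
\begin{itemize}
\item[(A)] For $m\ge n+1$, the non-zero weight vectors form exactly $n$ antiplurality classes, represented by $(1,0,\ldots,0)$, $(1,1,0,\ldots,0)$, \ldots, $(1,\ldots,1)$.
\item[(B)] For $n\ge2$ and $m\ge3$, the vectors $(j,1,0,\ldots,0)$ with $1\le j\le m-1$ lie in pairwise different Borda classes.
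\item[(C)] The partition of $\mathbb{N}_0^n$ into Copeland classes is the same for all $m\ge2$.
\item[(P)] The partition of $\mathbb{N}_0^n$ into plurality classes is the same for all $m\ge n$.
\end{itemize}
\end{proposition}

Proposition~\ref{prop:criteria} also explains why Borda rule is so sensitive to weights. Since $D_1\subset D_2\subset\cdots$, the Borda partition refines the Copeland partition, and an additional alternative can split Borda classes but never merge them.

\section{Number and geometry of committees with $n=m=3$}

KMN obtained the following numbers by computer. Appendix~B derives them by hand. This is a by-product and plays no role in the proof of Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:count}
For $n=m=3$, the non-zero weight vectors form 5 antiplurality, 51 Borda, 4 Copeland, and 6 plurality classes.
\end{proposition}

Figure~\ref{fig:borda} shows the Borda classes for $w_1\ge w_2\ge w_3$ in the coordinates $x=w_2/w_1$ and $y=w_3/w_1$. Eight chords cut the triangle into 13 points, 22 segments, and 16 regions.

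\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=7]
\coordinate[label=below:$p_1$] (p1) at (0.5,0);
\coordinate[label=below right:$p_2$] (p2) at (1,0);
\coordinate[label=right:$p_3$] (p3) at (1,0.5);
\coordinate[label=above right:$p_4$] (p4) at (1,1);
\coordinate[label=above left:$p_5$] (p5) at (0.6667,0.6667);
\coordinate[label=above left:$p_6$] (p6) at (0.5,0.5);
\coordinate[label=above left:$p_7$] (p7) at (0.3333,0.3333);
\coordinate[label=above left:$p_8$] (p8) at (0.25,0.25);
\draw[gray] (0,0)--(p2)--(p4)--cycle;
\draw[thick] (p1)--(p3) (p1)--(p4) (p1)--(p7) (p1)--(p8)
             (p2)--(p5) (p2)--(p6) (p2)--(p7) (p3)--(p5);
\foreach \q in {p1,p2,p3,p4,p5,p7} \fill (\q) circle (0.011);
\foreach \x/\y in {0.6/0.2,0.6667/0.3333,0.75/0.5,0.8/0.6,
                   0.6667/0.1667,0.75/0.25,0.8333/0.3333}
  \fill (\x,\y) circle (0.011);
\node[below] at (0,0) {$(0,0)$};
\end{tikzpicture}
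\caption{The 51 Borda classes; dots mark classes that are single points}\label{fig:borda}
\end{figure}

\section{Concluding remarks}

In the ranges of $m$ considered above, antiplurality rule registers who has any votes, Copeland rule registers which side of a bipartition is heavier, and plurality rule registers which blocks of a partition are heaviest. None of these descriptions mentions $m$. Borda rule registers the signs of linear forms whose coefficients grow with $m$.

We have not rederived KMN's computer counts for larger cases. In particular, we leave open their conjecture that there are exactly 2251 Borda classes for $n=3$ and $m=5$. Proposition~\ref{prop:criteria} does make this a smaller problem: a weight vector is described by the signs of 256 linear forms instead of the winners at 1\,728\,000 profiles.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
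\item Hausmann, J.-C. (2015). Counting polygon spaces, Boolean functions and majority games. arXiv:1501.07553.
\item Humphreys, J.~E. (1990). \emph{Reflection Groups and Coxeter Groups}. Cambridge: Cambridge University Press.
\item Kurz, S. (2026). Weighted scoring committees with three alternatives. arXiv:2612.34911.
\item Kurz, S., A.~Mayer, and S.~Napel (2020). Weighted committee games. \emph{European Journal of Operational Research 282}(3), 972--979. Numbering refers to arXiv:1712.03114, version of October 31, 2019.
\item Mayer, A. and S.~Napel (2021). Weighted scoring committees. \emph{Games 12}(4), 94.
\item McGarvey, D.~C. (1953). A theorem on the construction of voting paradoxes. \emph{Econometrica 21}(4), 608--610.
\item Winder, R.~O. (1966). Partitions of $N$-space by hyperplanes. \emph{SIAM Journal on Applied Mathematics 14}(4), 811--818.
\end{list}
}

\section*{Appendix A: Proofs}

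\subsection*{Proof of Proposition \ref{prop:ties}}

If $M_\bw=M_\bv$, then $r|\bw=r|\bv$, which is (\ref{eq:iso}) with $\tau$ the identity. Conversely, assume (\ref{eq:iso}) for some $\tau$ and let $a\in M_\bw(\bP)$. Choose $\sigma$ with $\sigma(a)=a_1$. Since $a_1$ wins all ties, (\ref{eq:neutral}) gives $r|\bw(\sigma\bP)=\sigma(a)$. Hence
\[
\tau\sigma(a)=r|\bv(\tau\sigma\bP)\in M_\bv(\tau\sigma\bP)=\tau\sigma M_\bv(\bP),
\]
so $a\in M_\bv(\bP)$. The reverse inclusion follows by exchanging $\bw$ and $\bv$ and using $\tau^{-1}$. \qed

\subsection*{Proof of Proposition \ref{prop:criteria}}

(P) A profile partitions the players into at most $m$ blocks according to their favorite, and every such partition occurs. $M_\bw(\bP)$ consists of the favorites of the heaviest blocks.

\medskip\noindent
(A) As $m>n$, the maximal score is $0$. So $M_\bw(\bP)$ consists of the alternatives that nobody in the support ranks last. This in turn reveals the support: if $i$ alone ranks $a_1$ last, then $a_1\in M_\bw(\bP)$ if and only if $w_i=0$.

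\medskip\noindent
(B) and (C). At a given profile, the lead of one alternative over another is $\bd\cdot\bw$ for a fixed $\bd$, with $\bd\in D_{m-1}$ for Borda points and $\bd\in D_1$ for pairwise votes. The signs of these leads determine $M_\bw(\bP)$, so the conditions are sufficient.

For necessity, write $A=\{a,b,c_1,\ldots,c_{m-2}\}$. Given $\bd$, put $S=\{i: d_i>0\}$ and $T=N\setminus S$, and define a profile $\bP^\bd$:
\begin{itemize}
\item $i\in S$ takes the ranking $a\,c_1\cdots c_{m-2}$ and inserts $b$ exactly $d_i$ positions below $a$;
\item $i\in T$ takes the ranking $b\,c_{m-2}\cdots c_1$ and inserts $a$ exactly $|d_i|$ positions below $b$.
\end{itemize}
We claim that for every $\bw\ne\mathbf 0$,
\begin{equation}\label{eq:test}
a\in M_\bw(\bP^\bd)\iff \bd\cdot\bw\ge0.
\end{equation}
Applied to $\bd$ and $-\bd$, this recovers the sign of $\bd\cdot\bw$ from $M_\bw$, as required.

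For Copeland rule and $\bd\in D_1$, everybody ranks $a$ and $b$ above all $c_k$. So $a$ has maximal score unless $b$ beats it, which is (\ref{eq:test}).

For Borda rule, let $\ell(z)$ be $(m-1)\,w(N)$ minus the score of $z$. Player $i$ contributes $w_i$ to $\ell(z)$ for each alternative that $i$ ranks above $z$. Thus
\[
\ell(a)=\sum_{i\in T}|d_i|\,w_i\le(m-1)\,w(T),\qquad
\ell(b)=\sum_{i\in S}d_i\,w_i\le(m-1)\,w(S),
\]
whereas
\[
\ell(c_k)\ \ge\ k\,w(S)+(m-1-k)\,w(T)\ \ge\ (m-1)\min\{w(S),w(T)\}.
\]
So $\ell$ attains its minimum at $a$ or $b$. Since $\ell(b)-\ell(a)=\bd\cdot\bw$, (\ref{eq:test}) follows. \qed

\subsection*{Proof of Proposition \ref{prop:main}}

Combine Propositions \ref{prop:ties} and \ref{prop:criteria}, and recall that $\mathbf 0$ is always in a class by itself. Criterion (C) does not involve $m$. Nor does (P) for $m\ge n$, because no partition of $N$ has more than $n$ blocks. In (A), two supports coincide after rearrangement if and only if they have the same size.

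For (B), let $\bv$ agree with $(j,1,0,\ldots,0)$ on $D_{m-1}$. Then $(1,-j,\pm1,\ldots,\pm1)\cdot\bv=0$ for all choices of signs. So $v_i=0$ for $i\ge3$ and $v_1=jv_2$. A rearrangement of $(k,1,0,\ldots,0)$ has this form only if $k=j$. \qed

\section*{Appendix B: Counting the committees with $n=m=3$}

This appendix proves Proposition~\ref{prop:count}, using Propositions \ref{prop:ties} and \ref{prop:criteria} throughout.

\paragraph{Copeland and plurality rule.}
Criterion (C) records whether each player holds more than, exactly, or less than half of the total weight. Up to rearrangement there are four cases: one player above half, two at half, exactly one at half, and all below half. They are realized by $(1,0,0)$, $(1,1,0)$, $(2,1,1)$, and $(1,1,1)$. Criterion (P) additionally records the set of heaviest players. This set is already determined in the first three cases. In the fourth it has one, two, or three members, as in $(3,2,2)$, $(2,2,1)$, and $(1,1,1)$. This gives six classes.

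\paragraph{Antiplurality rule.}
Consider the profiles at which some alternative is nobody's last choice. As in the proof of (A), $M_\bw$ on these profiles depends only on the support and reveals it. At every other profile the three last choices differ, and $M_\bw(\bP)$ consists of those of the lightest players. So $M_\bw$ records exactly the support and the set of lightest players. Supports of size one and two give one class each. Full support gives three classes, with one, two, or three lightest players.

\paragraph{Borda rule: sorting the weights.}
A \emph{cell} is a maximal set of non-zero, non-negative real vectors that agree on $D_2$. Cells are convex, and permuting coordinates maps cells to cells. We claim that non-increasing weight vectors $\bw,\bw'$ are equivalent if and only if they lie in the same cell. The argument is a standard one for reflection groups (cf.\ Humphreys 1990, Ch.~1).

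Only necessity needs proof. Let a rearrangement $\bv$ of $\bw'$ lie in the cell $C$ of $\bw$, and suppose that $v_i<v_j$ for some $i<j$. Since $w_i\ge w_j$, the segment from $\bw$ to $\bv$ contains a point of $C$ whose coordinates $i$ and $j$ are equal. Exchanging these coordinates fixes that point and therefore maps $C$ to itself. So we can sort $\bv$ step by step without leaving $C$, and $\bw'\in C$.

It remains to count the cells that contain a point $(1,x,y)$ with $(x,y)$ in the triangle $\Delta=\{0\le y\le x\le1\}$. Each of them contains such a point with rational coordinates, because it is defined by rational linear conditions, and hence contains a non-increasing integer vector.

\paragraph{Borda rule: the chords.}
We may assume $d_1>0$. At the corners $(0,0)$, $(1,0)$, $(1,1)$ of $\Delta$, the function $d_1+d_2x+d_3y$ takes the values $d_1$, $d_1+d_2$, $d_1+d_2+d_3$. The last two differ. If neither is negative, the function is positive on $\Delta$, except possibly at one of the corners $(1,0)$ and $(1,1)$. Otherwise it vanishes on a chord through the interior. This happens for nine vectors $\bd\in D_2$:
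\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c||c|c|}
\hline
$\bd$ & Chord & $\bd$ & Chord\\
\hline
$(1,-2,2)$ & $p_1p_3$ & $(2,-2,-1)$ & $p_2p_5$\\
$(1,-2,1)$ & $p_1p_4$ & $(1,-1,-1),\ (2,-2,-2)$ & $p_2p_6$\\
$(1,-2,-1)$ & $p_1p_7$ & $(1,-1,-2)$ & $p_2p_7$\\
$(1,-2,-2)$ & $p_1p_8$ & $(2,-1,-2)$ & $p_3p_5$\\
\hline
\end{tabular}
\end{center}
The endpoints $p_1,\ldots,p_8$, in their order around the boundary, are
\[
(\tfrac12,0),\ (1,0),\ (1,\tfrac12),\ (1,1),\ (\tfrac23,\tfrac23),\ (\tfrac12,\tfrac12),\ (\tfrac13,\tfrac13),\ (\tfrac14,\tfrac14).
\]
Two chords cross in the interior if and only if their endpoints alternate. So $p_1p_3$ and $p_1p_4$ each cross $p_2p_5$, $p_2p_6$, and $p_2p_7$; in addition $p_1p_4$ crosses $p_3p_5$; and there are no other crossings. No three chords cross pairwise, so the seven crossing points are distinct.

\paragraph{Borda rule: the cells.}
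We group the cells by the number of distinct lines $d_1+d_2x+d_3y=0$ on which they lie.
\begin{itemize}
\item \emph{At least two lines.} These cells meet $\Delta$ in a single point. They are the seven crossings, the shared endpoints $p_1,p_2,p_3,p_5,p_7$, and $p_4$, which also lies on $x+y=2$. This makes 13.
\item \emph{One line.} Removing these points from the eight chords leaves $8+2\cdot7=22$ segments. Signs are constant on each of them, and two segments of the same chord lie on opposite sides of a crossing chord.
\item \emph{No line.} Draw the chords one after another. Each adds one region, plus one for each earlier chord that it crosses. This gives $1+8+7=16$ regions. Signs are constant on each, and different regions belong to different cells by convexity.
\end{itemize}
In total there are $13+22+16=51$ Borda classes. \qed

\end{document}
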